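# Best $L_p$ Isotonic Regressions Without Assuming a Norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stout proved that strict $L_\infty$ regression is the only isotonic regression algorithm that minimizes the $L_\infty$ error, is monotonic in the data, and gives each level set its $L_\infty$ mean. We remove the norm from the hypotheses. Suppose only that an algorithm is monotonic, leaves isotonic data unchanged, and obtains the value of a level set from the multiset of data on it by some unspecified rule. If the algorithm is defined on all linear orders, then the rule must be a Cauchy mean, and on every dag the algorithm is the associated max-min formula. If the rule also commutes with affine maps, then for unweighted data the possible algorithms are exactly the $L_p$ regressions for $1<p<\infty$, strict $L_\infty$ regression, and a one-parameter family of $L_1$ regressions that includes strict $L_1$ regression. Thus optimality in some norm becomes a conclusion, and strict $L_\infty$ regression is identified by its output on the single input 1, 0, 0. We also give weighted versions.

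## 1 Introduction

Let $G=(V,E)$ be a finite dag with real data $f$ and positive weights $w$ on its vertices. A function $g$ on $V$ is *isotonic* if $g(u)\le g(v)$ for every edge $(u,v)$. An $L_p$ isotonic regression is an isotonic $g$ minimizing $\sum_v w(v)|f(v)-g(v)|^p$, or $\max_v w(v)|f(v)-g(v)|$ when $p=\infty$.

For $p=1$ and $p=\infty$ there can be many minimizers, and Stout [16] asks which are best. For $p=1$ one answer is $\mathsf{strict}_{\downarrow1}$, the limit of the $L_p$ regressions as $p\searrow1$. For $p=\infty$ the answer is the regression whose weighted errors, sorted in decreasing order, are lexically smallest. It is also the limit of the $L_p$ regressions with weights $w^p$, and is denoted $\mathsf{strict}^{\uparrow\infty}$ [10, 15].

Theorem 1 of [16] characterizes $\mathsf{strict}^{\uparrow\infty}$ by three properties: it minimizes the $L_\infty$ error, it is monotonic in the data, and it preserves level set trimming. The last means that the value on each level set is $\mathsf{mid}_\infty$, the best constant $L_\infty$ fit to the data there. Two of these three properties already name the norm, so the theorem only selects among regressions once the norm has been chosen.

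We weaken both. Optimality is replaced by the requirement that isotonic data be returned unchanged, and $\mathsf{mid}_\infty$ is replaced by an arbitrary function of the data on the level set. Theorem 1 below finds all the resulting algorithms and contains Stout's theorem as a special case. Theorem 2, the main result, lists them for unweighted data when the function commutes with affine maps. The list consists of the $L_p$ regressions for $1<p<\infty$, one $L_\infty$ regression, and a family of $L_1$ regressions indexed by $r\in[-\infty,\infty]$. Two of the best $L_1$ regressions proposed in [16], $\mathsf{strict}_{\downarrow1}$ and $\mathsf{lex}_{1,\infty}$, are the members $r=0$ and $r=\infty$. Theorem 3 treats weights.

Earlier work on isotonic regression starts from a given mean or loss. Robertson and Wright [14] developed max-min regression for means with the Cauchy property, and more recent max-min formulas appear in [3, 8]. Dykstra [4] characterized the $L_2$ operators. There are also related characterizations of means. Leurgans [11] found the linear functions of order statistics with the Cauchy property, Páles [13] studied means with a strict form of it, and Bickel and Lehmann [1] observed that scale equivariance leads to power losses among M-estimators. We assume no estimating equation, linear form, or strictness, and we know of no earlier statement of the resulting classification. Our proof adapts an argument of Bohnenblust [2] and uses the Kolmogorov–Nagumo theorem.

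Section 2 gives definitions and states the theorems. Section 3 shows that a mean determines the algorithm, and Section 4 shows that the rule must be a mean. Sections 5 and 6 classify the unweighted means, Section 7 adds weights, and Section 8 has final remarks.

## 2 Definitions

Weights come from a fixed set $W\subseteq(0,\infty)$ containing 1. The data is *unweighted* if $W=\{1\}$. A *linear order* is a directed path. An *upper set* of a dag contains all successors of its members, and a *lower set* is the complement of an upper set. A *level set* of $g$ is a weak component of the subgraph induced by some $g^{-1}(c)$.

A *rule* is any real-valued function $\mu$ on the nonempty finite multisets of pairs $(x,w)\in\mathbb R\times W$. For $S\subseteq V$ we write $\mu(S)$ for the rule applied to the data on $S$. We write $X\uplus Y$ for multiset union and $k*X$ for the union of $k$ copies of $X$. The notation $aX+b$ means that $x\mapsto ax+b$ is applied to every value.

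An *algorithm* $\mathcal A$ on a class $\mathcal G$ of dags assigns an isotonic function $\mathcal A(f)=\mathcal A(G,f,w)$ to all weighted data on every $G\in\mathcal G$. No continuity is assumed. We say that

- $\mathcal A$ is a *projection* if $\mathcal A(f)=f$ whenever $f$ is isotonic;
- $\mathcal A$ is *monotonic* if, for fixed $G$ and $w$, $f\le h$ implies $\mathcal A(f)\le\mathcal A(h)$;
- $\mathcal A$ *follows the rule* $\mu$ if $\mathcal A(f)$ has the value $\mu(S)$ on each of its level sets $S$.

A rule is a *mean* if

- (M1) $\mu\{(x,w)\}=x$;
- (M2) $\mu$ is nondecreasing in each data value;
- (M3) $\min\{\mu(X),\mu(Y)\}\le\mu(X\uplus Y)\le\max\{\mu(X),\mu(Y)\}$.

Property (M3) is the *Cauchy property*. Together with (M1) it puts $\mu(X)$ between the smallest and largest values of $X$. For a mean $\mu$ define

$$R_\mu(f)(v)=\max_{U\ni v}\ \min_{L\ni v}\ \mu(U\cap L),\tag{1}$$

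where $U$ ranges over upper sets and $L$ over lower sets.

**Theorem 1.** *Suppose $\mathcal G$ contains linear orders of every length. Then $\mathcal A$ is a monotonic projection following the rule $\mu$ if and only if $\mu$ is a mean and $\mathcal A=R_\mu$. If $\mu$ is known to be a mean, this holds for any $\mathcal G$, including a single dag.*

An $L_\infty$-optimal algorithm is a projection. By Lemmas 1 and 4 below, $\mathsf{mid}_\infty$ is a mean and its max-min regression is $\mathsf{strict}^{\uparrow\infty}$. So the last sentence of Theorem 1 includes Stout's theorem.

Call a rule *equivariant* if $\mu(aX+b)=a\mu(X)+b$ for all $a\ne0$ and all $b$. We now construct the equivariant means that will occur.

Let $X$ be a multiset of positive numbers $x_i$ with masses $m_i>0$ and total mass $m(X)$. Put

$$N_q(X)=\Big(\sum_i m_ix_i^q\Big)^{1/q},\qquad P_r(X)=\Big(\frac1{m(X)}\sum_i m_ix_i^r\Big)^{1/r},\qquad \Psi_r(X)=\big(m(X),P_r(X)\big),$$

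for $0<q\le\infty$ and $-\infty\le r\le\infty$. Here $N_\infty$ and $P_\infty$ are the maximum, $P_{-\infty}$ is the minimum, and $P_0$ is the weighted geometric mean. Values of $\Psi_r$ are compared lexically. A *size* is any one of the functions $N_q$ or $\Psi_r$. The empty multiset has smaller size than every other.

Fix a size $\Phi$ and positive functions $m,\omega$ on $W$. For a data multiset $D$ and a real $t$, let

$$X_t=\{\omega(w)(x-t):(x,w)\in D,\ x>t\},\qquad Y_t=\{\omega(w)(t-x):(x,w)\in D,\ x<t\},$$

where the entry coming from $(x,w)$ has mass $m(w)$.

**Lemma 1.** *There is a unique $c$ such that $\Phi(X_t)>\Phi(Y_t)$ for $t<c$ and $\Phi(X_t)<\Phi(Y_t)$ for $t>c$. The rule $M_{\Phi,m,\omega}(D)=c$ is an equivariant mean.*

**Proof:** As $t$ increases, $\Phi(X_t)$ strictly decreases until $t$ reaches the largest data value, where $X_t$ becomes empty. Similarly, $Y_t$ is empty up to the smallest data value, after which $\Phi(Y_t)$ strictly increases. This gives $c$ and (M1). Raising a data value cannot decrease $\Phi(X_t)$ or increase $\Phi(Y_t)$, which gives (M2).

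For every size, $\Phi(X)>\Phi(Y)$ and $\Phi(X')>\Phi(Y')$ imply $\Phi(X\uplus X')>\Phi(Y\uplus Y')$. For $N_q$ this is immediate. For $\Psi_r$, either the total masses decide the comparison, or $m(X)=m(Y)$ and $m(X')=m(Y')$, and then the two inequalities for $P_r$ combine. This gives (M3).

Finally, comparisons of size are unaffected by a common positive factor, and negating both the data and $t$ interchanges $X_t$ and $Y_t$. This gives equivariance. $\Box$

For unweighted data we take $m=\omega=1$ and write $M_\Phi$.

**Theorem 2.** *Suppose the data is unweighted and $\mathcal G$ contains linear orders of every length. The monotonic projections that follow an equivariant rule are exactly the algorithms $R_{M_\Phi}$, where $\Phi=N_q$ with $0<q\le\infty$ or $\Phi=\Psi_r$ with $-\infty\le r\le\infty$. They are the regressions in Table 1.*

| size | value on a level set | regression | output on 1, 0, 0 |
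|---|---|---|---|
| $N_\infty$ | midrange | $\mathsf{strict}^{\uparrow\infty}$ | $1/2$ |
| $N_q$, $q<\infty$ | $L_{q+1}$ mean | $L_{q+1}$ | $1/(1+2^{1/q})$ |
| $\Psi_\infty$ | median nearest the midrange | $L_1$, ties broken lexically ($\mathsf{lex}_{1,\infty}$) | 0 |
| $\Psi_r$, $0<r<\infty$ | median nearest the $L_{r+1}$ mean | $L_1$, ties broken by $L_{r+1}$ error | 0 |
| $\Psi_0$ | Jackson's median | $\mathsf{strict}_{\downarrow1}$ | 0 |
| $\Psi_r$, $r<0$ | a median; the midpoint of the median interval if $r=-\infty$ | an $L_1$ regression | 0 |

*Table 1: All unweighted algorithms. The last column is the constant output on a linear order.*

These algorithms are all different. The last column separates all but the medians. On the data 2, 1, 0, 0, the mean for $\Psi_r$ is 1 when $r=\infty$. Otherwise it is the root in $(0,1)$ of $c=P_r\{1-c,2-c\}$, which is strictly increasing in $r$. For example, it is $1/2$, $2/3$, $3/4$ for $r=-\infty,0,1$.

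**Theorem 3.** *Suppose $\mathcal G$ contains linear orders of every length, and $\mathcal A$ is a monotonic projection following an equivariant rule $\mu$.*

*(i) Suppose $\theta_w=\mu\{(1,w),(0,1)\}$ lies strictly between 0 and 1 for every $w\in W$. Then $\mu=M_{\Phi,m,\omega}$ for some size $\Phi$, with $m=1$ and $\omega(w)=\theta_w/(1-\theta_w)$.*

*(ii) Suppose $W=(0,\infty)$, and merging two entries $(x,w),(x,w')$ into $(x,w+w')$ never changes $\mu$. Then $\mu=M_{\Phi,m,\omega}$ for some size $\Phi$, with $m(w)=w$ and $\omega=1$.*

*In both cases $\mathcal A=R_\mu$.*

**Corollary.** *Let $\mathcal A$ be a monotonic projection following an equivariant rule, on a class containing linear orders of every length. Suppose it is $L_\infty$-optimal on the linear order with unweighted data 1, 0, 0, and on the linear order with data 1, 0 and weights $w,1$ for each $w\in W$. Then $\mathcal A=\mathsf{strict}^{\uparrow\infty}$ on every dag in the class. For unweighted data the first test alone suffices.*

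## 3 Arbitrary Dags

In this section $\mu$ is a mean and $G,w$ are fixed. Consider the following condition on an isotonic function $g$.

> (C) For each value $c$ of $g$, with $B=g^{-1}(c)$, and each upper set $U$, we have $\mu(B\cap U)\le c$ and $\mu(B\setminus U)\ge c$ whenever these sets are nonempty.

The next lemma belongs to the theory in [14]. We include a proof because (M3) is not assumed to be strict.

**Lemma 2.** *$R_\mu(f)$ is the unique isotonic function satisfying (C). Moreover, $R_\mu$ is a monotonic projection following $\mu$.*

**Proof:** Write $R=R_\mu(f)$. Suppose $g$ is isotonic and satisfies (C), and let $c=g(v)$. If $U=\{g\ge c\}$ and $L\ni v$ is a lower set, split $U\cap L$ according to the values of $g$. Then (C) and (M3) give $\mu(U\cap L)\ge c$. Likewise $\mu(U\cap L)\le c$ if $L=\{g\le c\}$ and $U\ni v$ is any upper set. Hence $R(v)=c$, proving uniqueness.

For existence, fix $t$. Call an upper set $U$ *high* if $\mu(U\setminus U')>t$ for every upper set $U'$ not containing $U$. The empty set is high. A union of high sets is high, since $(U_1\cup U_2)\setminus U'$ is the disjoint union of $U_1\setminus U'$ and $U_2\setminus(U_1\cup U')$. Let $H_t$ be the largest high set. We claim that

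$$\mu(U\setminus H_t)\le t\quad\text{for every upper set }U\not\subseteq H_t.\tag{2}$$

If not, take a minimal upper set $U\supsetneq H_t$ violating (2). Every upper set $U''$ with $H_t\subseteq U''\subsetneq U$ then has $\mu(U\setminus U'')>t$. Indeed, either $U''=H_t$, or $\mu(U''\setminus H_t)\le t$ by minimality and (M3) applies. For any upper set $U'$, the set $U\setminus U'$ is the disjoint union of $H_t\setminus U'$ and $U\setminus U''$, where $U''=U\cap(H_t\cup U')$. So $U$ is high, a contradiction.

Taking $U=H_t$ or $L=V\setminus H_t$ in (1) shows that $\{R>t\}=H_t$. Thus $R$ is isotonic. Let $c$ be a value of $R$ and $B=R^{-1}(c)$. For $t$ slightly below $c$ we have $B=H_t\setminus H_c$. Then $B\cap U=(H_t\cap U)\setminus H_c$ has mean at most $c$ by (2), and $B\setminus U=H_t\setminus(H_c\cup U)$ has mean greater than $t$. Letting $t\nearrow c$ gives (C).

Monotonicity follows from (1) and (M2). If $f$ is isotonic then $g=f$ satisfies (C), so $R=f$. If $S$ is a level set with value $c$, then $\{R>c\}\cup S$ and $\{R\ge c\}\setminus S$ are both upper sets. Applying (C) to them gives $\mu(S)=c$. $\Box$

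The case $\varepsilon=0$ of the next lemma completes the proof of the last sentence of Theorem 1.

**Lemma 3.** *Let $\mathcal A$ be a monotonic projection on $G$ whose value on each level set $S$ is always within $\varepsilon$ of $\mu(S)$. Then $|\mathcal A(f)-R_\mu(f)|\le\varepsilon$ at every vertex, for every $f$.*

**Proof:** Fix $v$, and let $g=R_\mu(f)$, $c=g(v)$ and $U=\{g\ge c\}$. Choose $K<\min f$, and let $h$ equal $f$ on $U$ and $K$ elsewhere. Consider the two functions that equal $K$ off $U$ and equal $\min f$, respectively $\max f$, on $U$. They are isotonic and $h$ lies between them, so $\mathcal A(h)$ lies between them too. Thus $\mathcal A(h)=K$ off $U$ and $\mathcal A(h)>K$ on $U$.

Let $c'$ be the least value of $\mathcal A(h)$ on $U$, and let $S$ be the set where it is attained. Since $S$ is a union of level sets of $\mathcal A(h)$ and $h=f$ there, $\mu(S)\le c'+\varepsilon$. On the other hand, $S$ is $U$ with the upper set $\{\mathcal A(h)>c'\}$ removed, so (C) and (M3) give $\mu(S)\ge c$. Since $f\ge h$,

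$$\mathcal A(f)(v)\ge\mathcal A(h)(v)\ge c'\ge c-\varepsilon.$$

The upper bound follows in the same way by raising the data outside $\{g\le c\}$. $\Box$

**Lemma 4.** *Let $\mu=M_{\Phi,m,\omega}$.*

*(a) If $\Phi=N_q$ with $q<\infty$, then $R_\mu$ is $L_{q+1}$ regression with weights $m\omega^q$.*

*(b) If $\Phi=N_\infty$, then $\mu=\mathsf{mid}_\infty$ and $R_\mu=\mathsf{strict}^{\uparrow\infty}$, both with weights $\omega$.*

*(c) If $\Phi=\Psi_r$, then $R_\mu(f)$ is an $L_1$ regression with weights $m$.*

**Proof:** In (a) and (b), the error of fitting a constant to a set $S$ strictly decreases as the constant moves toward $\mu(S)$. For (a) this follows by differentiation. For (b), the error at $t$ is the larger of $N_\infty(X_t)$ and $N_\infty(Y_t)$.

Let $g$ be the regression named in (a) or (b). If $\mu(B\cap U)>c$ in (C), raise $g$ slightly on $B\cap U$. The result is isotonic, its error on $B\cap U$ is smaller, and the other errors are unchanged. This decreases the sum in (a), and lexically decreases the sorted error vector in (b), a contradiction. The other inequality in (C) is symmetric, so $g=R_\mu(f)$.

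For (c), let $t$ be a value of neither $f$ nor $R_\mu(f)$. Put $F=\{f>t\}$ and $H=\{R_\mu(f)>t\}$, and let $U$ be any upper set. By (C) and (M3), $\mu(H\setminus U)>t$ and $\mu(U\setminus H)<t$ when these sets are nonempty. So $F$ contains at least half the mass of $H\setminus U$ and at most half the mass of $U\setminus H$. Hence $m(H\triangle F)\le m(U\triangle F)$. Now take $U=\{g>t\}$ for an arbitrary isotonic $g$ and integrate over $t$. $\Box$

This verifies Table 1 apart from the tie-breaking among $L_1$ regressions. For $0<r\le\infty$, apply the same perturbation to the regression named in the table. If $\mu(B\cap U)>c$, a small increase on $B\cap U$ either lowers the $L_1$ error, or preserves it and lowers the secondary error. So that regression satisfies (C).

For $r=0$ we use Jackson's theorem [7], whose weighted form is in [16, Sec. 4.1]. As $p\searrow1$, the $L_p$ mean converges to the median if it is unique. Otherwise it converges to the point $c$ inside the median interval where $\prod_{x<c}(c-x)^w=\prod_{x>c}(x-c)^w$. This is the mean for $\Psi_0$ with $m(w)=w$ and $\omega=1$. Passing to the limit in (1) shows that its regression is $\mathsf{strict}_{\downarrow1}$.

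## 4 Linear Orders

We now finish the proof of Theorem 1. Let $\mathcal A$ be a monotonic projection on linear orders of every length, following an arbitrary rule $\mu$. By Section 3 it is enough to show that $\mu$ is a mean.

The one-vertex order gives (M1). We prove the following by induction on $n$.

- $(a_n)$ If a multiset $X$ with $n$ entries is placed on a linear order with its values nonincreasing, the output is the constant $\mu(X)$.
- $(b_n)$ Property (M3) holds when $|X|+|Y|=n$.

Both are clear for $n=1$. Assume them below $n$. In particular, on a multiset with fewer than $n$ entries, $\mu$ lies between the extreme values.

Suppose an output on $n$ vertices is not constant. Let $P$ be its first level set and $Q$ the remaining vertices. Then $Q$ has fewer than $n$ vertices and is a union of level sets with larger values, so

$$\mu(P)<\mu(Q).\tag{3}$$

For nonincreasing data this is impossible, since $\mu(P)\ge\min_Pf\ge\max_Qf\ge\mu(Q)$. This proves $(a_n)$.

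For $(b_n)$, assume $\mu(X)\ge\mu(Y)$. Place $X$ in nonincreasing order, followed by $Y$ in nonincreasing order. We check that no division into a nonempty prefix $P$ and a nonempty suffix $Q$ satisfies (3). This is clear if $P=X$. If $P$ is a proper prefix of $X$, write $X=P\uplus X'$. Then $\mu(P)\ge\mu(X')$, so by induction $\mu(P)\ge\mu(X)\ge\mu(X')$ and

$$\mu(Q)=\mu(X'\uplus Y)\le\max\{\mu(X'),\mu(Y)\}\le\mu(X)\le\mu(P).$$

The case where $Q$ is a proper suffix of $Y$ is symmetric. Thus the output is the constant $\mu(X\uplus Y)$.

Now raise all the values of $Y$ to a number $K$ exceeding all the data. Comparison with two isotonic functions, as in Lemma 3, shows that the new output is $K$ on the vertices of $Y$ and less than $K$ on those of $X$. The vertices of $X$ must form a single level set. Otherwise their first level set would have a smaller value of $\mu$ than their last, which is impossible for nonincreasing data. So the new output there is $\mu(X)$, and monotonicity gives $\mu(X\uplus Y)\le\mu(X)$. Lowering the values of $X$ instead gives $\mu(X\uplus Y)\ge\mu(Y)$. This proves $(b_n)$.

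For (M2), suppose one value is raised from $x$ to $x'$ and no other value lies strictly between them. There is one arrangement of the weighted entries that is nonincreasing both before and after the change. By $(a_n)$ and monotonicity, $\mu$ does not decrease. Any increase of a value is a finite sequence of such changes. $\Box$

## 5 $L_p$, $1<p\le\infty$

By Theorem 1 and Lemma 1, Theorem 2 reduces to showing that every equivariant mean $\mu$ on unweighted data is some $M_\Phi$.

Call a multiset *positive* if its mean is greater than 0. We use three facts, which also hold for weighted equivariant means.

- (F1) A union of positive multisets is positive, and $\mu(k*X)=\mu(X)$.
- (F2) If $X\uplus Z$ is positive and $\mu(Z)\le0$, then $X$ is positive.
- (F3) $\mu(Z\uplus-Z)=0$. Hence two entries of equal weight have their midpoint as mean.

The first two follow from (M3). The third holds because $Z\uplus-Z$ is unchanged by negation.

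For nonempty multisets $X,Y$ of positive numbers, write $X\succ Y$ if $X\uplus-Y$ is positive. We will find a size $\Phi$ such that

$$\Phi(X)>\Phi(Y)\quad\Longrightarrow\quad X\succ Y.\tag{4}$$

This suffices. If $t<M_\Phi(D)$ is not a data value, then $D-t=X_t\uplus-Y_t$ is positive, by (4) or because $Y_t$ is empty. Thus $\mu(D)\ge M_\Phi(D)$, and negating $D$ gives the reverse inequality.

We identify a number with the multiset containing only that number. Put

$$T_k(X)=\sup\{\lambda>0:X\succ k*\lambda\},\qquad\sup\emptyset=0.$$

**Lemma 5.**

*(a) The relation $X\succ Y$ is preserved by increasing entries of $X$, adding entries to $X$, decreasing entries of $Y$, or multiplying both sides by a positive constant. If $X\succ Y$ and $X'\succ Y'$ then $X\uplus X'\succ Y\uplus Y'$. Also, $k*X\succ k*Y$ iff $X\succ Y$.*

*(b) The relation is irreflexive and transitive, and $\lambda X\succ X$ for $\lambda>1$.*

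*(c) If $X\not\succ Y$, then $\lambda Y\succ X$ for every $\lambda>1$.*

*(d) If $0<\lambda<T_k(X)$ then $X\succ k*\lambda$. If $\lambda>T_k(X)$ then $k*\lambda\succ X$.*

**Proof:** Part (a) follows from (M2), (F1) and equivariance.

Irreflexivity is (F3). If $X\succ Y\succ Z$, then $(X\uplus-Z)\uplus(Y\uplus-Y)$ is positive, and (F2) gives $X\succ Z$. For $\lambda>1$, the multiset $\lambda X\uplus-X$ is a union of positive pairs $\{\lambda x,-x\}$. This proves (b).

In (c), $\mu(Y\uplus-X)\ge0$, so $(Y+\delta)\uplus-(X-\delta)$ is positive for every $\delta>0$. For small $\delta$ we have $Y+\delta\le\sqrt\lambda\,Y$ and $X-\delta\ge X/\sqrt\lambda$ entrywise. Now apply (a).

The first half of (d) follows from (a). For the second, choose $T_k(X)<\lambda'<\lambda$ and apply (c) to $X\not\succ k*\lambda'$. $\Box$

Let $s(k)=T_1(k*1)$. This is the magnitude of a single error that balances $k$ unit errors of the opposite sign. It is nondecreasing in $k$, and $s(1)=1$. In the rest of this section assume $s(2)<\infty$. The argument is modeled on Bohnenblust's characterization of the $L_p$ norms [2].

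If $\lambda<s(j)$ and $\nu<s(k)$ are positive, then $jk*1\succ k*\lambda\succ\lambda\nu$. If $\lambda>s(j)$ and $\nu>s(k)$, both relations are reversed. Hence $s(jk)=s(j)s(k)$, and by monotonicity every $s(k)$ is finite.

Put $\alpha=\log_2s(2)\ge0$. If $2^a\le k^b<2^{a+1}$ for integers $a,b$, then $2^{a\alpha}\le s(k)^b\le2^{(a+1)\alpha}$. Taking $b$-th roots and letting $b\to\infty$ gives

$$s(k)=k^\alpha.$$

**The case $\alpha=0$.** Suppose $x=\max X$ exceeds $y=\max Y$. Since $x/y>1=s(|Y|)$, we have $x\succ|Y|*y$, and Lemma 5(a) gives $X\succ Y$. So (4) holds with $\Phi=N_\infty$.

**The case $\alpha>0$.** Let $q=1/\alpha$, and suppose $\sum_{x\in X}x^q>\sum_{y\in Y}y^q$. After scaling, we may assume that every entry exceeds 1 and that the two sums differ by more than $|X|+|Y|$.

Let $j_x$ be the largest integer less than $x^q$, and $k_y$ the smallest integer greater than $y^q$. Then $J=\sum j_x$ exceeds $K=\sum k_y$. By Lemma 5(d), $x\succ j_x*1$ and $k_y*1\succ y$. For $K^\alpha<\lambda<J^\alpha$ we obtain

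$$X\succ J*1\succ\lambda\succ K*1\succ Y.$$

So (4) holds with $\Phi=N_q$.

## 6 $L_1$

It remains to consider $s(2)=\infty$, that is, $2*1\succ\lambda$ for every $\lambda>0$. We show that the side with more entries always wins, and that ties are decided by a power mean.

### 6.1 Unequal numbers of entries

Let $j>k\ge1$, and suppose $j*1\not\succ k*\lambda$ for some $\lambda$. With $\nu=2\lambda$, Lemma 5(c) gives $k*\nu\succ j*1$. Then $k^i*\nu^i\succ j^i*1$ for every $i\ge1$, the induction step being

$$k^{i+1}*\nu^{i+1}\succ(k^ij)*\nu^i\succ j^{i+1}*1.$$

But once $j^i\ge2k^i$, the relation $2*1\succ\nu^i$ gives $j^i*1\succ k^i*\nu^i$. This contradicts Lemma 5(b).

So if $|X|>|Y|$ then $|X|*\min X\succ|Y|*\max Y$, and hence $X\succ Y$.

### 6.2 Equal numbers of entries

Let $\Gamma(X)=T_{|X|}(X)$. By Lemma 5(d) and transitivity,

$$|X|=|Y|\ \text{ and }\ \Gamma(X)>\Gamma(Y)\quad\Longrightarrow\quad X\succ Y.\tag{5}$$

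If we show that $\Gamma=P_r$ for some $r\in[-\infty,\infty]$, then (4) holds with $\Phi=\Psi_r$.

By Lemma 5, $\Gamma$ is nondecreasing in each entry and satisfies

$$\Gamma(\lambda X)=\lambda\Gamma(X)\ \ (\lambda>0),\qquad\Gamma(k*X)=\Gamma(X),\qquad\Gamma\{x\}=x.$$

So $\Gamma(X)$ lies between the extreme entries of $X$. It is also continuous, since changing each entry by a factor of at most $\lambda$ changes $\Gamma$ by a factor of at most $\lambda$.

We also have a substitution property:

$$|X|=|X'|\ \text{ and }\ \Gamma(X)=\Gamma(X')\quad\Longrightarrow\quad\Gamma(X\uplus Z)=\Gamma(X'\uplus Z).\tag{6}$$

To see this, let $\lambda>1$. Then $\lambda X\succ X'$ by (5), and $\lambda Z\succ Z$, so $\lambda(X\uplus Z)\succ X'\uplus Z$. By (5) and Lemma 5(b), this forces $\lambda\Gamma(X\uplus Z)\ge\Gamma(X'\uplus Z)$. Let $\lambda\searrow1$, and then interchange $X$ and $X'$.

We use the following theorem of Kolmogorov [9] and Nagumo [12]. For its last assertion see also [6, Theorem 84].

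> Let $\Gamma$ be defined on the nonempty finite multisets of positive numbers. Suppose it is continuous and strictly increasing in each entry, equals $x$ when all entries are $x$, and is unchanged when every entry of a submultiset $X$ is replaced by $\Gamma(X)$. Then $\Gamma(X)=\varphi^{-1}\big(|X|^{-1}\sum_{x\in X}\varphi(x)\big)$ for a continuous strictly monotone $\varphi$. If also $\Gamma(\lambda X)=\lambda\Gamma(X)$ for all $\lambda>0$, then $\Gamma=P_r$ for a finite $r$.

Only strict increase is missing. Nonstrict means of this kind were studied in general by Fodor and Marichal [5], but here a direct argument is available.

First suppose $\Gamma\{1,b\}=1$ for some $b\ne1$. By (6), the pairs $\{x,bx\}$ and $\{x,x\}$ are interchangeable within any multiset. Therefore

$$\Gamma\{1,b^2\}=\Gamma\{1,1,b^2,b^2\}=\Gamma\{1,b,b^2,b^2\}=\Gamma\{1,b,b,b\}=\Gamma\{1,1,1,1\}=1.$$

If $b>1$, repeated squaring and monotonicity give $\Gamma\{1,x\}=1$ for all $x\ge1$. Then any pair can be replaced by two copies of its smaller entry, so $\Gamma=P_{-\infty}$. If $b<1$, the same reasoning gives $\Gamma=P_\infty$.

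Otherwise, by scaling, $\Gamma\{a,b\}\ne a$ whenever $a\ne b$. For a nonempty $Z$ and $b>0$, put

$$a_i=\Gamma\big(Z\uplus((2^i-1)|Z|)*b\big).$$

By (6), $a_{i+1}=\Gamma\{a_i,b\}$. So $a_i$ moves monotonically toward $b$, and its limit $a$ satisfies $\Gamma\{a,b\}=a$. Thus $a_i\to b$.

Now suppose $\Gamma(Z\uplus b)=\Gamma(Z\uplus b')$. Repeated use of (6) gives $\Gamma(Z\uplus k*b)=\Gamma(Z\uplus k*b')$ for every $k$. Taking the limit above shows that $b=b'$. Hence $\Gamma$ is strictly increasing in each entry, and the quoted theorem gives $\Gamma=P_r$.

This completes the proof of Theorem 2. $\Box$

## 7 Weighted Data

In Theorem 3 we know from Theorem 1 that $\mu$ is a mean and $\mathcal A=R_\mu$. Let $\Phi$ be the size that satisfies (4) for the restriction of $\mu$ to weight 1.

**Proof of Theorem 3(i):** By equivariance,

$$\mu\{(x,w),(y,1)\}=\theta_wx+(1-\theta_w)y=\frac{\omega(w)x+y}{\omega(w)+1}.$$

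Let $t<M_{\Phi,1,\omega}(D)$ be different from all data values. By (4), the unweighted multiset $Z=\{\omega(w)(x-t):(x,w)\in D\}$ is positive. Choose $\delta>0$ so that $Z-\delta$ is still positive. For each $(x,w)\in D$, the pair

$$\big\{(x-t,\ w),\ \ (\delta-\omega(w)(x-t),\ 1)\big\}$$

has mean $\delta/(\omega(w)+1)>0$. The union of these pairs with $Z-\delta$ is

$$(D-t)\uplus(Z-\delta)\uplus-(Z-\delta).$$

It is positive by (F1), so $D-t$ is positive by (F2) and (F3). Hence $\mu(D)\ge M_{\Phi,1,\omega}(D)$, and negation gives equality. $\Box$

**Proof of Theorem 3(ii):** As in Section 5, it suffices to prove (4) with the weights used as masses.

Splitting entries of weight 1 into $N$ equal parts and using (F1) shows that the restriction of $\mu$ to weight $1/N$ is also $M_\Phi$. Rational weights can be split into parts of a common weight $1/N$, so (4) holds for them.

Now let the weights be real, with $\Phi(X)>\Phi(Y)$. Suppose first that $\Phi=N_q$, or that $m(X)>m(Y)$. Slightly decrease the weights in $X$ and increase those in $Y$ to make them rational. The strict inequality survives, so the altered $X\uplus-Y$ is positive. Restoring the weights adds entries with positive values and removes entries with negative values. By (F1) and (F2), this preserves positivity.

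In the remaining case $\Phi=\Psi_r$ and $m(X)=m(Y)$. By (M2), we may first decrease the values of $X$ slightly so that none equals a value of $Y$. Since the total weights agree, $X\uplus-Y$ can be split into pairs $\{(x,a),(-y,a)\}$, each with mean $(x-y)/2\ne0$.

Move each $a$ to a nearby rational, downward if $x>y$ and upward if $x<y$. The total masses remain equal and the inequality for $P_r$ survives, so the altered multiset is positive. Restoring the weights adds pairs of positive mean and removes pairs of negative mean, which again preserves positivity. $\Box$

**Proof of the Corollary:** Optimality on the two-vertex inputs gives $\theta_w=w/(w+1)$. For $w=1$ this holds automatically, by (F3). So Theorem 3(i) applies with $\omega(w)=w$. The only $L_\infty$ regression of 1, 0, 0 is the constant $1/2$, so Table 1 gives $\Phi=N_\infty$. Now apply Lemma 4(b). $\Box$

## 8 Conclusion

The hypotheses of Theorem 2 say nothing about minimizing an error, yet every algorithm satisfying them is $L_p$-optimal for some $p\in[1,\infty]$. At $p=\infty$ they leave a single choice, $\mathsf{strict}^{\uparrow\infty}$. At $p=1$ they leave exactly one free parameter, so a preference for $\mathsf{strict}_{\downarrow1}$ needs a further reason, such as its being a limit of $L_p$ regressions.

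None of the four properties in Theorem 2 can be omitted.

- Averaging the data over each weak component of the dag is monotonic and follows an equivariant rule, but is not a projection.
- Averaging in this way only when the data is not isotonic gives a projection following the same rule. It is not monotonic, since it fixes 0, 1, 2 and sends 0, 3, 2 to the constant $5/3$.
- The common $L_\infty$ regression $g(v)=\big(\max_{u\preceq v}f(u)+\min_{u\succeq v}f(u)\big)/2$ is a monotonic projection but follows no rule. On 4, 0, 3 it gives the last vertex, a level set by itself, the value 3.5 rather than 3.
- The maximum is a mean, and so gives a monotonic projection, but it is not equivariant.

Theorem 1 places no restriction on how weights are used, whereas the explicit lists in Theorem 3 need one of its two conditions. There are other equivariant means, such as the average of only the heaviest entries. We have not classified all of these.

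## Appendix

The proof in [16] also uses level set trimming in a second sense: replacing the data on a level set by its regression value leaves the output unchanged. Theorem 1 covers this reading too, because an $L_\infty$-optimal algorithm with this property follows the rule $\mathsf{mid}_\infty$.

To see this, let $S$ be a level set of $g=\mathcal A(f)$, with value $c$. Trim the other level sets one at a time. The output remains $g$, and it now has no error outside $S$. No vertex outside $S$ and adjacent to it has value $c$, so a small change of the value on $S$ keeps $g$ isotonic. If $c\ne\mathsf{mid}_\infty(S)$, a small move toward $\mathsf{mid}_\infty(S)$ lowers the $L_\infty$ error, contradicting optimality.
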